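# Masking the Dynamics: Robust Model-Based Reinforcement Learning with $\sqrt{T\gamma_T}$ Regret under General Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust reinforcement learning (RL) agent must learn an unknown system well enough to withstand a worst-case adversary. Curi, Bogunovic and Krause (2021) bound the robust regret over $T$ episodes of length $H$. For dynamics in a reproducing kernel Hilbert space (RKHS) with information gain $\gamma_T$, their bound has order $e^{O(H)}\gamma_T^{(H+1)/2}\sqrt T$. The best worst-case rate we know of is $\gamma_T\sqrt T$, even with Gaussian noise and no adversary.

We introduce *Robust Masked Elimination* (RME) and prove that its robust regret is $\tilde O(H^4\sqrt{T\gamma_T(\lambda)})$, where the regularizer satisfies $\log(1/\lambda)\le O(H)$. The bound holds for every known sub-Gaussian noise law, including discrete and singular ones. It is polynomial in $H$ for linear and squared-exponential kernels, with no stability assumption, and sublinear in $T$ for every Matérn kernel. On a Matérn family, we prove a lower bound that matches it up to polynomial factors in $H$ and $\log T$. The results are statistical: RME is not computationally efficient.

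## 1 Introduction

Robust policies matter most on systems that amplify small disturbances. Consider a robot that learns to balance while an opponent pushes it. An error in its model can grow by a constant factor at every step. This suggests that planning $H$ steps ahead requires an exponentially accurate model, and hence exponentially many episodes.

The guarantee for RH-UCRL (Curi et al., 2021, Theorem 1) reflects this reasoning:
$$
R_T=O\big(L_r\,C_0^H\,\beta_T^H\,H^{3/2}\sqrt{T\,\Gamma_T}\big).\tag{1}
$$
Here $L_r$ and $C_0>1$ are determined by Lipschitz constants, $\beta_T$ is a confidence parameter, and $\Gamma_T$ is the total predictive variance. Gaussian noise is known to remove the exponential factors, because it blurs small model errors. That argument fails for a discrete disturbance, where an arbitrarily small shift can change the next-state law completely.

We show that the noise need not be smooth. If a model error changes the next-state law appreciably, it is also statistically visible. To use this observation, the learner *masks* its data by adding a sample from a Gaussian process (GP). The masked dynamics are then close in law to a draw from the GP prior, so Bayesian information bounds apply to the fixed, unknown system.

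**Main contributions.** We work with RKHS dynamics, the class for which Curi et al. prove calibration and bound $\Gamma_T$.

1. We remove $\beta_T^H$ entirely. To our knowledge, this is the first worst-case $\sqrt{T\gamma_T}$ bound for this model, even with Gaussian noise and a single player.
2. We move the exponential Lipschitz factor into the regularizer of the information gain. For linear and squared-exponential kernels, this gives what we believe are the first bounds polynomial in $H$ under general sub-Gaussian noise.
3. We show that this remaining dependence is necessary for Matérn kernels. We also show that no bound of the form (1) can avoid an exponential factor using calibration alone.

## 2 Related Work

**Provable Model-Based RL.** The table lists bounds for RKHS or GP dynamics with additive noise. It omits logarithms, dimensions and polynomial factors in $H$. The constant $\Lambda$ is a Lipschitz constant of the expected future value, which can be exponential in $H$.

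| Work | Noise | Guarantee | Regret |
|---|---|---|---|
| Curi et al. (2020, 2021) | sub-Gaussian | worst case | $e^{O(H)}\gamma_T^{(H+1)/2}\sqrt T$ |
| Chowdhury & Gopalan (2019) | sub-Gaussian | worst case | $\Lambda\gamma_T\sqrt T$ |
| Kakade et al. (2020) | Gaussian | worst case | $\gamma_T\sqrt T$ |
| Flynn et al. (2026) | Gaussian | Bayesian | $\sqrt{T\gamma_T}$ |
| Theorem 1 | sub-Gaussian | worst case | $\sqrt{T\gamma_T(\lambda)}$ |

For fixed Gaussian noise, our $\lambda$ is bounded below independently of $H$ and $T$. Kakade et al. and Flynn et al. have smaller powers of $H$ than we do, and they do not assume Lipschitz dynamics.

Curi et al. (2020, Appendix H.3.1) and Sukhija et al. (2025) already avoid raising $\beta_T$ to the power $H$, so that reduction alone is not new. A recent constrained extension of RH-UCRL retains $\beta_T^H$ (Ganguly et al., 2026). Hu & Simchi-Levi (2026) find the minimax rate when transition *densities* lie in a Sobolev RKHS. That is a different model, and it excludes singular noise.

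**Elimination and Layerwise Exploration.** Kernel bandit algorithms attain $\sqrt{T\gamma_T}$ by choosing inputs independently of the observation noise (Valko et al., 2013; Li & Scarlett, 2022). This rate is nearly optimal (Scarlett et al., 2017; Ma & Scarlett, 2026). We combine the same principle with policy elimination, which Qiao & Wang (2024) use in tabular games. We also explore one step at a time and truncate poorly estimated trajectories, following Huang et al. (2023) and Qian et al. (2024).

**Randomized Reductions.** Masking is modeled on the worst-case to average-case reduction for learning with errors (Regev, 2005). The fact that a GP sample hides an RKHS function underlies the privacy mechanism of Hall et al. (2013). Our information bound is a rate–distortion argument in the spirit of Dong & Van Roy (2018). We amplify confidence by a majority rule (Nemirovsky & Yudin, 1983; Hsu & Sabato, 2016). Our contribution is to build from these tools a calibrated model that works for any noise law, and to explore with it without compounding errors.

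## 3 Problem Statement

States lie in $\mathbb R^p$. The agent and the adversary have compact action sets $\mathcal A\subset\mathbb R^q$ and $\bar{\mathcal A}\subset\mathbb R^{\bar q}$. Write $z=(s,a,\bar a)\in\mathcal Z=\mathbb R^p\times\mathcal A\times\bar{\mathcal A}$ and $d=p+q+\bar q$. Starting from a known $s_0$, policies $\pi\in\Pi$ and $\bar\pi\in\bar\Pi$ generate
$$
z_h=(s_h,\pi(s_h),\bar\pi(s_h)),\qquad s_{h+1}=f(z_h)+\omega_h .
$$
The noise vectors are i.i.d. with law $P$, and $P_u$ denotes the law of $u+\omega_h$. The return is $J(f,\pi,\bar\pi)=\mathbb E\sum_{h=0}^H r(z_h)$.

The dynamics $f$ are unknown, while $r$ and $P$ are known. RH-UCRL also needs $P$, since it evaluates $J$ under candidate dynamics. The constants in the assumptions below are known as well.

**Assumption 1 (Lipschitz continuity).** The functions $f$, $r$, every $\pi\in\Pi$ and every $\bar\pi\in\bar\Pi$ are Lipschitz, with constants $L_f>0$, $L_r>0$, $L_\pi$ and $L_{\bar\pi}$. The reward takes values in $[0,1]$.

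**Learning protocol.** In episode $t=1,\dots,T$, where $T\ge2$, the learner chooses both $\pi_t$ and $\bar\pi_t$ and observes one trajectory.

**Performance metric.** Let $W(\pi)=\inf_{\bar\pi\in\bar\Pi}J(f,\pi,\bar\pi)$, and let $\pi^\star$ maximize $W$ over $\Pi$. As in (1), the robust regret is
$$
R_T=\sum_{t=1}^T\big(W(\pi^\star)-W(\pi_t)\big).
$$

**Statistical Model.** Bound (1) assumes a *calibrated* model: with high probability, $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ coordinatewise. Its $\Gamma_T$ is the largest total of $\|\sigma_{t-1}\|^2$ over $T$ episodes of $H$ inputs. We construct our own model from the following two assumptions.

**Assumption 2 (RKHS dynamics).** For a known continuous kernel $k$ on $\mathcal Z$ and some $B>0$, we have $\sum_{i=1}^p\|f_i\|_k^2\le B^2$.

**Assumption 3 (Effective domain).** For some $S>0$, every policy pair and every $h<H$ satisfy $\Pr(\|z_h\|>S)\le1/T$.

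Let $\mathcal Z_S=\{z\in\mathcal Z:\|z\|\le S\}$. The maximum information gain at regularizer $\lambda$ is
$$
\gamma_T(\lambda)=\max_{x_1,\dots,x_T\in\mathcal Z_S}\tfrac12\log\det\big(I+\lambda^{-1}[k(x_i,x_j)]_{i,j}\big).
$$

The GP setting of Curi et al. has $k(z,z)\le1$ and sub-Gaussian noise. Appendix C shows that Assumption 3 then holds with $S=O(\sqrt{\log(HT)})$. It also shows that unbounded Lipschitz rewards cost only a factor $4L_rS$ and an additive constant.

## 4 The Robust Masked Elimination Algorithm (RME)

Fix $\delta\in(0,1)$. The following constants describe how errors propagate:
$$
L_\Pi=(1+L_\pi^2+L_{\bar\pi}^2)^{1/2},\qquad L=L_fL_\Pi,\qquad C=\max\{1,3L\},\qquad M_h=L_rL_\Pi C^{H-1-h}.
$$
Smoothness of the noise, if there is any, is measured by
$$
\kappa=\sup_{u\ne0}\frac{\mathrm{TV}(P_u,P_0)}{\|u\|}\in(0,\infty].
$$
For example, $\kappa\le1/\sigma$ for $\mathcal N(0,\sigma^2I)$, and $\kappa=\infty$ for discrete noise. Finally, set
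$$
\ell=\min\{\kappa,M_0\},\qquad \lambda=(4B\ell)^{-2},\qquad \bar\gamma=\max\{1,p\,\gamma_T(\lambda)\},
$$
$$
N=(1+4SM_0L_fT)^d,\qquad m=\lceil8\log(2NT/\delta)\rceil .
$$
All selections below are understood to be measurable.

### 4.1 Masked Estimation and Policy Evaluation

**Measuring errors.** We compare predictions through the next-state laws that they induce. Writing $QV=\int V\,dQ$, define for $0\le h<H$
$$
\mathsf d_h(Q,Q')=\sup\big\{|QV-Q'V|:\ V:\mathbb R^p\to[0,1]\text{ is }M_h\text{-Lipschitz}\big\},\qquad \rho_h(u)=\mathsf d_h(P_u,P_0).
$$

**Widths.** Let $F$ have $p$ independent coordinates with law $\mathrm{GP}(0,16B^2k)$. For inputs $X=(x_1,\dots,x_n)$, the *reference experiment* observes $Y_i=F(x_i)+\omega_i$, with independent noise of law $P$. Its Bayes risk at $z$ is
$$
v_h(z\mid X)=\inf_\phi\ \mathbb E\,\rho_h\big(\phi(Y_1,\dots,Y_n)-F(z)\big).
$$
This replaces the GP posterior standard deviation. It depends only on the inputs, and it cannot increase when an input is appended.

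**Masking.** Given real responses $y_i=f(x_i)+\omega_i$, the *masked estimate* of $f(z)$ is computed as follows.

1. Draw $g$ with the law of $F$, independently of the data.
2. Draw $U'$ from the reference conditional law of $F(z)$ given $Y_i=y_i+g(x_i)$ for all $i$.
3. Return $U'-g(z)$.

**The model for step $h$.** Data are kept in $m$ buckets, with input sequences $X_1,\dots,X_m$. Define
$$
\begin{aligned}
w(z)&=\max_{i\le m}v_h(z\mid X_i),\\
e(z)&=\tfrac1T+\min_{z'\in\mathcal Z_S}\big\{32w(z')+M_hL_f\|z-z'\|\big\},\\
b(z)&=\min\{1,4He(z)\}.
\end{aligned}\tag{2}
$$

Cover $\mathcal Z_S$ by at most $N$ closed balls of radius $\eta=1/(2M_0L_fT)$ centered in $\mathcal Z_S$. This is possible by the volume bound $(1+2S/\eta)^d$. In each ball, choose an *anchor*, meaning a point of $\mathcal Z_S$ that minimizes $w$ there.

At each anchor $x$, compute one masked estimate $u_i$ from each bucket, using independent randomness. Let $\tilde f(x)$ be any $u$ such that $\rho_h(u-u_i)\le16w(x)$ for more than $m/2$ indices $i$. If there is no such $u$, set $\tilde f(x)=0$. The model on all of $\mathcal Z$ is
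$$
\hat f_h(z)=\tilde f(x(z)),\qquad x(z)\in\arg\min_{\text{anchors }x}\big\{32w(x)+M_hL_f\|z-x\|\big\}.\tag{3}
$$
We write $e_h$ and $b_h$ for the functions (2) that accompany $\hat f_h$.

**Policy evaluation.** For a policy pair, $\hat{\mathbb E}$ denotes expectation over the simulated trajectory
$$
\hat s_0=s_0,\qquad \hat z_j=(\hat s_j,\pi(\hat s_j),\bar\pi(\hat s_j)),\qquad \hat s_{j+1}=\hat f_j(\hat z_j)+\omega_j .
$$
The indicator $\chi_h=\prod_{j<h}\mathbf 1\{b_j(\hat z_j)<1\}$ records that the simulation has so far used only reliable transitions. In particular, $\chi_0=1$. The estimated robust value is
$$
\hat W(\pi)=\inf_{\bar\pi\in\bar\Pi}\hat{\mathbb E}\sum_{h=0}^Hr(\hat z_h).
$$

### 4.2 The RME Algorithm

Let $\Delta_n=3100H^3\sqrt{m\bar\gamma/n}$.

**Algorithm 1 (RME).** Start with $\Pi'=\Pi$. Run the following *phase* for $n=1,2,4,\dots$, stopping after $T$ episodes in total.

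1. For $h=0,\dots,H-1$, run a *block* of $n$ episodes, starting from empty buckets.
   - Before each episode, compute $b$ from the current buckets by (2). Play a pair in $\Pi'\times\bar\Pi$ that maximizes $\hat{\mathbb E}[\chi_h\,b(\hat z_h)]$ to within $1/T$. The simulation uses the models built earlier in this phase.
   - If the observed $z_h$ lies in $\mathcal Z_S$, append it to a bucket $i$ that maximizes $v_h(z_h\mid X_i)$. Store its response $s_{h+1}$ without reading it.
   - At the end of the block, read the responses and form $\hat f_h$, $e_h$ and $b_h$.
2. Replace $\Pi'$ by $\{\pi\in\Pi':\hat W(\pi)\ge\sup_{\pi'\in\Pi'}\hat W(\pi')-2\Delta_n\}$.

Responses at step $h$ never influence the inputs collected in the same block. This is why no factor $\beta_T$ appears.

### 4.3 Implementation

RME requires Bayes risks under a general likelihood, a cover whose size is exponential in $dH$, and optimization over the surviving policies. We know of no efficient implementation. It shows what is statistically achievable and is not a practical replacement for RH-UCRL.

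### 4.4 Theoretical Analysis

We state the bound for a general kernel and then specialize it. The proofs are in Appendices A–D.

**General results.**

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, RME satisfies*
$$
W(\pi^\star)-W(\pi_t)\le c\,H^{7/2}\sqrt{m\bar\gamma/t}\qquad\text{for all }t\le T,
$$
*where $c=24800$. On the same event,*
$$
R_T\le2c\,H^{7/2}\sqrt{m\,\bar\gamma\,T}.
$$

Since $m=O\big(dH\log C+d\log(2+SL_rLT)+\log(T/\delta)\big)$, the factor $C^H$ appears only inside logarithms and inside $\lambda$. For any kernel, $\gamma_T(\lambda)\le\max\{1,\lambda^{-1}\}\gamma_T(1)$. Even this crude estimate gives a bound of order $\mathrm{poly}(H)\,C^H\sqrt{T\gamma_T(1)}$, with no $\beta_T$.

The first inequality of the theorem immediately gives a sample complexity bound for the last policy played.

**Corollary 1.** *If $T/(m\bar\gamma)\ge c^2H^7/\epsilon^2$, then $W(\pi_T)\ge W(\pi^\star)-\epsilon$ with probability at least $1-\delta$.*

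**Gaussian Process Models.** Below, $\tilde O$ hides powers of $\log(HT/\delta)$. It also hides constants depending on $d$, $B$, $\sigma$, $s_0$, the action sets, the one-step Lipschitz constants, and the kernel's lengthscale and smoothness. These constants do not depend on $H$.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and that the noise coordinates are $\sigma$-sub-Gaussian. With probability at least $1-\delta$:*

1. *For a kernel of rank $D$ with $k(z,z)\le1+\|z\|^2$, such as the linear kernel, $R_T=\tilde O(H^{9/2}\sqrt{DT})$.*
2. *For the squared-exponential kernel, $R_T=\tilde O(H^{(d+9)/2}\sqrt T)$.*
3. *For the Matérn kernel of any smoothness $\nu>0$, $R_T=\tilde O\big(H^{9/2}(1+\ell)^{\frac d{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\big)$.*

In the first two cases, (1) is exponential in $H$. In the third, (1) is sublinear only when $2\nu>Hd$, and the rate $\gamma_T\sqrt T$ only when $2\nu>d$. Our third bound is also polynomial in $H$ whenever $\kappa$ is bounded independently of $H$.

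**Lower bound.** In general, the dependence on $\ell$ cannot be removed. Let $k_\nu$ be the Matérn kernel on $\mathbb R^q$ with unit variance and lengthscale.

**Theorem 2.** *Fix $\nu\ge1$, $q\ge1$ and $A\ge2$. For every $H\ge1$ and $T\ge2$, there is a finite family of problems that differ only in $f$ and satisfy Assumptions 1–3 with*
$$
p=1,\quad k(z,z')=ss'+k_\nu(a,a'),\quad L_f=B=\sqrt{A^2+1},\quad L_r=L_\Pi=1,\quad P=\mathcal N(0,A^{2-2H}).
$$
*Every algorithm has, on some member of the family,*
$$
\mathbb ER_T\ge c_{\nu,q}\min\Big\{T,\ H^{-1/2}A^{\frac{(H-1)q}{2\nu+q}}\,T^{\frac{\nu+q}{2\nu+q}}\Big\},\tag{4}
$$
*where $c_{\nu,q}>0$ depends only on $\nu$ and $q$. Moreover, a single model with $\beta_t=1$ and constant $\sigma_t$ is calibrated for the whole family, and on the same member*
$$
\mathbb ER_T\ge\tfrac1{12}A^{H-1}\sqrt{T\Gamma_T/H}.\tag{5}
$$

On this family $\ell\le A^{H-1}$. Theorem 1, together with $R_T\le(H+1)T$, matches (4) up to a factor $\mathrm{poly}(H,\log T)$; see Appendix D. Both the power of $T$ and the exponential rate in $H$ are therefore tight there. We do not claim tightness for every kernel and noise law.

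Inequality (5) explains why Theorem 1 assumes an RKHS. For arbitrary calibrated models, an exponential factor in (1) is unavoidable.

## 5 Robust RL Applications

The results apply to the three scenarios studied by Curi et al. (2021). We report no experiments.

**Adversarial-Robust RL.** This is the setting of Section 3. No saddle point is needed, and the policy classes need not be convex.

**Action-Robust RL.** Suppose that the players share a convex action set and $f(z)=f'(s,(1-\alpha)a+\alpha\bar a)$ for a known $\alpha\in[0,1]$. Pulling back the kernel of $f'$ increases neither the RKHS norm nor the information gain. Thus $p+q$ replaces $d$ in the exponents of Corollary 2.

**Parameter-Robust RL.** An adversary that fixes a physical parameter for the whole episode plays a constant policy. The results apply with $L_{\bar\pi}=0$.

## 6 Conclusion

Robust RL with RKHS dynamics admits regret $\mathrm{poly}(H)\sqrt{T\gamma_T(\lambda)}$, up to logarithms, under general noise. Instability enters through the resolution $\lambda$ at which the model must be learned. Its cost is polynomial in $H$ for linear and squared-exponential kernels, and can be exponential for Matérn kernels.

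We have not optimized the power of $H$ or the factor $3$ in $C$. Efficient algorithms and unknown noise laws remain open.

# Supplementary Material

## A Relevant Definitions and Results

The distance $\mathsf d_h$ is convex in each argument and is at most the total variation distance. Its test functions are closed under translation, so $\mathsf d_h(P_u,P_{u'})=\rho_h(u-u')$. Hence $\rho_h$ is even and subadditive. It also satisfies
$$
\rho_h(u)\le\min\{M_h,\kappa\}\|u\|\le\ell\|u\|.\tag{6}
$$
Rescaling a test function shows that every $M$-Lipschitz $V:\mathbb R^p\to[0,1]$ satisfies
$$
|P_uV-P_{u'}V|\le\max\{1,M/M_h\}\,\rho_h(u-u').\tag{7}
$$
By (6), $|v_h(z\mid X)-v_h(z'\mid X)|\le\ell\,\mathbb E\|F(z)-F(z')\|$. The widths are therefore continuous in $z$, and the minima in Section 4.1 are attained.

The first lemma bounds the total width for any noise law.

**Lemma 1.** *For $n\le T$ and any $x_1,\dots,x_n\in\mathcal Z_S$,*
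$$
\sum_{t=1}^nv_h(x_t\mid x_1,\dots,x_{t-1})\le6\sqrt{n\bar\gamma}.
$$

*Proof.* Work in the reference experiment and put $U_t=F(x_t)$. The information $I(U;Y)$ may be infinite, so we introduce a blurred copy $G_t=U_t+\xi_t/\ell$, where the $\xi_t$ are independent standard Gaussian vectors. Let $G=(G_1,\dots,G_n)$.

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $16B^2[k(x_i,x_j)]_{i,j}$. Gaussian conditioning and the inequality $x/(1+x)\le\log(1+x)$ give
$$
\mathcal I:=I(U;G)=\frac p2\sum_j\log(1+\ell^2\mu_j)\le\bar\gamma,
$$
$$
\sum_t\mathbb E\big\|U_t-\mathbb E[U_t\mid G]\big\|^2=p\sum_j\frac{\mu_j}{1+\ell^2\mu_j}\le\frac{2\mathcal I}{\ell^2}.\tag{8}
$$

Let $Q_t$ be the law of $Y_t$ given $Y_{<t}$, and let $Q_t'$ be its law given $(Y_{<t},G)$. Since $G$ and $Y$ are independent given $U$, the chain rule and data processing yield
$$
\sum_t\mathbb E\,\mathrm{KL}(Q_t'\,\|\,Q_t)=I(G;Y)\le\mathcal I .
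$$
By the Pinsker and Cauchy–Schwarz inequalities,
$$
\sum_t\mathbb E\,\mathsf d_h(Q_t',Q_t)\le\sqrt{n\mathcal I/2}.\tag{9}
$$

Let $U_t'$ be a conditionally independent copy of $U_t$ given $(Y_{<t},G)$. Because $\omega_t$ is independent of $(U,G,Y_{<t})$, the law $Q_t'$ is the conditional average of $P_{U_t'}$. Therefore
$$
\begin{aligned}
\sum_t\mathbb E\,\mathsf d_h(P_{U_t},Q_t')
&\le\ell\sum_t\mathbb E\|U_t-U_t'\|\\
&\le\ell\Big(2n\sum_t\mathbb E\big\|U_t-\mathbb E[U_t\mid Y_{<t},G]\big\|^2\Big)^{1/2}\\
&\le2\sqrt{n\mathcal I}.
\end{aligned}\tag{10}
$$
The first line uses convexity and (6). The second uses Cauchy–Schwarz. The third uses (8) and the fact that further conditioning reduces mean squared error.

Finally, fix $\varepsilon>0$. Let $\phi(Y_{<t})$ be the first point $u$ of a fixed dense sequence that minimizes $\mathsf d_h(P_u,Q_t)$ over $\mathbb R^p$ to within $\varepsilon$. The triangle inequality gives
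$$
\rho_h(\phi(Y_{<t})-U_t)\le2\,\mathsf d_h(P_{U_t},Q_t)+\varepsilon .
$$
Take expectations, sum over $t$, apply (9) and (10), and let $\varepsilon\to0$. The total is at most $(4+\sqrt2)\sqrt{n\mathcal I}\le6\sqrt{n\bar\gamma}$. ∎

The next lemma transfers the Bayes risk to the fixed function $f$.

**Lemma 2.** *Fix $X$ and $z$, and suppose that the response noises are i.i.d. with law $P$. The masked estimate $u$ satisfies*
$$
\Pr\big(\rho_h(u-f(z))>16\,v_h(z\mid X)\big)\le\tfrac14 .
$$

*Proof.* Write $v=v_h(z\mid X)$. In the reference experiment, a posterior draw $U'$ has the same joint law with $Y$ as $F(z)$ does. For every estimator $\phi$, it follows that
$$
\mathbb E\rho_h(U'-F(z))\le\mathbb E\rho_h(U'-\phi(Y))+\mathbb E\rho_h(\phi(Y)-F(z))=2\,\mathbb E\rho_h(\phi(Y)-F(z)).
$$
The left side is thus at most $2v$. By Markov's inequality, the event $\rho_h(U'-F(z))>16v$ has probability at most $1/8$. This also holds when $v=0$.

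The masked procedure is the same experiment with $f+g$ in place of $F$, and its error is $u-f(z)=U'-(f+g)(z)$. It remains to compare the laws of $f+g$ and $F$ on the finite set consisting of $X$ and $z$.

Let $K$ be the kernel matrix of this set, and let $\mathbf f_i$ be the vector of values of $f_i$ on it. Then $\mathbf f_i$ lies in the range of $K$ and $\mathbf f_i^\top K^+\mathbf f_i\le\|f_i\|_k^2$. The KL divergence between the two Gaussian laws is
$$
\frac1{32B^2}\sum_{i=1}^p\mathbf f_i^\top K^+\mathbf f_i\le\frac1{32}.
$$
By Pinsker's inequality, their total variation distance is at most $1/8$. Both experiments apply the same randomized map to these values, so the failure probability is at most $1/8+1/8$. ∎

The last lemma compares simulated and true trajectories. It needs no regularity of the estimated dynamics.

**Lemma 3.** *Let $h\le H$, and suppose that $\rho_j(\hat f_j(z)-f(z))\le e_j(z)$ for all $z\in\mathcal Z$ and $j<h$. Fix a policy pair and an $M$-Lipschitz function $\psi:\mathcal Z\to[0,1]$. Put $\theta_j=\max\{1,ML_\Pi L^{h-j-1}/M_j\}$. Then*
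$$
\hat{\mathbb E}[\chi_h\psi(\hat z_h)]\le\mathbb E\psi(z_h)+\sum_{j<h}\frac{\theta_j}{4H}\,\hat{\mathbb E}[\chi_jb_j(\hat z_j)].\tag{11}
$$
*If $\theta_j=1$ for all $j<h$, then also*
$$
\big|\hat{\mathbb E}\psi(\hat z_h)-\mathbb E\psi(z_h)\big|\le\sum_{j<h}\hat{\mathbb E}[\chi_jb_j(\hat z_j)].\tag{12}
$$

*Proof.* Write $z(s)=(s,\pi(s),\bar\pi(s))$, which is $L_\Pi$-Lipschitz. Define values under the true dynamics by
$$
V_h(s)=\psi(z(s)),\qquad V_j(s)=P_{f(z(s))}V_{j+1}.
$$
By backward induction, $V_j$ takes values in $[0,1]$ and is $ML_\Pi L^{h-j}$-Lipschitz. Let $\hat V_j=V_j(\hat s_j)$, so that $\hat V_0=\mathbb E\psi(z_h)$ and $\hat V_h=\psi(\hat z_h)$.

The indicator $\chi_{j+1}$ is determined by $\hat z_0,\dots,\hat z_j$. Consequently,
$$
\begin{aligned}
\big|\hat{\mathbb E}[\chi_{j+1}(\hat V_{j+1}-\hat V_j)]\big|
&=\big|\hat{\mathbb E}\big[\chi_{j+1}\big(P_{\hat f_j(\hat z_j)}V_{j+1}-P_{f(\hat z_j)}V_{j+1}\big)\big]\big|\\
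&\le\theta_j\,\hat{\mathbb E}[\chi_{j+1}e_j(\hat z_j)]\\
&=\frac{\theta_j}{4H}\,\hat{\mathbb E}[\chi_{j+1}b_j(\hat z_j)].
\end{aligned}\tag{13}
$$
The inequality uses (7) and the hypothesis. The last equality holds because $b_j=4He_j$ wherever $b_j<1$.

Since $\chi_{j+1}\le\chi_j$ and $\hat V_j\ge0$, we have $\chi_{j+1}\hat V_{j+1}-\chi_j\hat V_j\le\chi_{j+1}(\hat V_{j+1}-\hat V_j)$. Summing over $j$ and applying (13) proves (11).

For (12), telescope $\chi_j(\hat V_h-\hat V_j)$ to obtain
$$
\hat V_h-\hat V_0=\sum_{j<h}\Big[\chi_{j+1}(\hat V_{j+1}-\hat V_j)+(\chi_j-\chi_{j+1})(\hat V_h-\hat V_j)\Big].
$$
By (13), the expectation of the first term is at most $\hat{\mathbb E}[\chi_{j+1}b_j(\hat z_j)]$ in absolute value. The second term vanishes unless $b_j(\hat z_j)=1$, so its absolute value is at most $(\chi_j-\chi_{j+1})b_j(\hat z_j)$. Adding the two bounds proves (12). ∎

## B Proofs from Section 4.4

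We first show that each block produces a calibrated model and encounters little total uncertainty. Within a block for step $h$, number the episodes $t=1,\dots,n$. Let $w_t$ and $b_{h,t}$ be the functions (2) before episode $t$. Let $\mathbb E_t$ denote expectation over a true trajectory under the pair played in that episode, given the past.

**Lemma 4.** *With probability at least $1-\delta$, every completed block satisfies*
$$
\rho_h(\hat f_h(z)-f(z))\le e_h(z)\quad\text{for all }z\in\mathcal Z,\tag{14}
$$
$$
\frac1T+\frac1n\sum_{t=1}^n\mathbb E_t\,b_{h,t}(z_h)\le\frac{\Delta_n}{4H^2}.\tag{15}
$$

*Proof.* The schedule of blocks is deterministic. Fix a completed block, so that $n\le T$, and condition on everything before it.

*Calibration.* The block's policies, inputs, bucket assignments and anchors depend only on its noises at steps $j<h$. Condition on these too. The noises at step $h$ remain i.i.d. with law $P$.

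At a given anchor $x$, the estimates $u_1,\dots,u_m$ are then independent. By Lemma 2, each satisfies $\rho_h(u_i-f(x))\le16w(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability $e^{-m/8}$.

On that event, $f(x)$ is an admissible choice for $\tilde f(x)$, so the default value is not used. Any two majorities share an index, and therefore $\rho_h(\tilde f(x)-f(x))\le32w(x)$.

Suppose that this holds at all anchors, which fails with probability at most $Ne^{-m/8}$. For every $z\in\mathcal Z$,
$$
\begin{aligned}
\rho_h(\hat f_h(z)-f(z))&\le32w(x(z))+M_hL_f\|z-x(z)\|\\
&\le\min_{z'\in\mathcal Z_S}\big\{32w(z')+M_hL_f(\|z-z'\|+2\eta)\big\}\\
&\le e_h(z).
\end{aligned}
$$
The first line uses subadditivity, (6) and the Lipschitz continuity of $f$. The second uses (3) and the fact that every $z'\in\mathcal Z_S$ is within $2\eta$ of an anchor whose width is at most $w(z')$. The third uses $2\eta M_hL_f\le1/T$.

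*Total uncertainty.* Let $z_{h,t}$ be the input observed in episode $t$. Each retained input joins a bucket that attains the maximum in $w_t$. If the final bucket sizes are $n_1,\dots,n_m$, applying Lemma 1 to each bucket gives the pathwise bound
$$
\sum_{t:\,z_{h,t}\in\mathcal Z_S}w_t(z_{h,t})\le6\sum_{i=1}^m\sqrt{n_i\bar\gamma}\le6\sqrt{mn\bar\gamma}.
$$
Put $Z_t=b_{h,t}(z_{h,t})\mathbf 1\{z_{h,t}\in\mathcal Z_S\}\in[0,1]$. Taking $z'=z$ in (2) shows that
$$
\sum_tZ_t\le4Hn/T+768H\sqrt{mn\bar\gamma}.
$$
By the Azuma–Hoeffding inequality, $\sum_t\mathbb E_tZ_t\le\sum_tZ_t+\sqrt{mn}/4$, except with probability $e^{-m/8}$. Assumption 3 gives $\mathbb E_tb_{h,t}(z_h)\le\mathbb E_tZ_t+1/T$. The left side of (15) is thus at most
$$
\frac{4H+2}T+768H\sqrt{\frac{m\bar\gamma}n}+\frac14\sqrt{\frac mn}\le775H\sqrt{\frac{m\bar\gamma}n}=\frac{\Delta_n}{4H^2}.
$$

There are at most $T$ blocks, and $T(N+1)e^{-m/8}\le\delta$. ∎

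Next, we pass from the pairs that were played to all surviving pairs.

**Lemma 5.** *On the event of Lemma 4, every completed phase satisfies $|\hat W(\pi)-W(\pi)|\le\Delta_n$ for all $\pi$ in the set $\Pi'$ with which it began.*

*Proof.* Define
$$
\mathcal E_h=\sup_{(\pi,\bar\pi)\in\Pi'\times\bar\Pi}\hat{\mathbb E}[\chi_hb_h(\hat z_h)].
$$
The function $b_{h,t}$ is $4HM_hL_f$-Lipschitz. With $\psi=b_{h,t}$, the coefficients in (11) therefore satisfy
$$
\sum_{j<h}\frac{\theta_j}{4H}=\sum_{j<h}\max\Big\{\frac1{4H},\Big(\frac LC\Big)^{h-j}\Big\}\le\frac14+\sum_{i\ge1}3^{-i}=\frac34 .
$$
Let $\hat{\mathbb E}_t$ denote simulation under the pair played in episode $t$ of the block. Then
$$
\begin{aligned}
\mathcal E_h&\le\frac1T+\hat{\mathbb E}_t[\chi_hb_{h,t}(\hat z_h)]\\
&\le\frac1T+\mathbb E_tb_{h,t}(z_h)+\frac34\max_{j<h}\mathcal E_j,
\end{aligned}
$$
where an empty maximum is zero. The first line uses $b_h\le b_{h,t}$ and the selection rule. The second is (11), which applies by (14).

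Averaging over $t$ and using (15) gives
$$
\mathcal E_h\le\frac{\Delta_n}{4H^2}+\frac34\max_{j<h}\mathcal E_j .
$$
By induction, $\mathcal E_h\le\Delta_n/H^2$ for every $h<H$.

Now take $\psi=r$ in Lemma 3. For $j<h\le H$ we have $L_rL_\Pi L^{h-j-1}\le M_j$, so $\theta_j=1$. By (12), the expected reward at each step $h=1,\dots,H$ is estimated to within $\Delta_n/H$, and the reward at step $0$ is exact. Thus every return on $\Pi'\times\bar\Pi$ is estimated to within $\Delta_n$. Taking the infimum over $\bar\pi$ preserves this bound. ∎

**Proof of Theorem 1.** Work on the event of Lemma 4. Suppose that $\pi^\star\in\Pi'$ at the start of a completed phase. By Lemma 5,
$$
\hat W(\pi^\star)\ge W(\pi^\star)-\Delta_n\ge\sup_{\pi\in\Pi'}\hat W(\pi)-2\Delta_n .
$$
Hence $\pi^\star$ survives, and by induction it is never eliminated. Every survivor $\pi$ satisfies
$$
W(\pi)\ge\hat W(\pi)-\Delta_n\ge\hat W(\pi^\star)-3\Delta_n\ge W(\pi^\star)-4\Delta_n .
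$$

An episode in a phase with $n\ge2$, completed or not, therefore has regret at most $4\Delta_{n/2}=4\sqrt2\,\Delta_n$. The same bound holds for $n=1$, since the regret of an episode is at most $H+1$.

Now let $t$ count episodes from the start of the run. If episode $t$ belongs to the phase with parameter $n$, then $t\le H(2n-1)<2Hn$. Consequently,
$$
W(\pi^\star)-W(\pi_t)\le4\sqrt2\cdot3100H^3\sqrt{\frac{2Hm\bar\gamma}t}=24800\,H^{7/2}\sqrt{\frac{m\bar\gamma}t}.
$$
The regret bound follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Taking $t=T$ proves Corollary 1. ∎

## C Gaussian Process Dynamical Models

**The effective domain.** If the noise coordinates are $\sigma$-sub-Gaussian, then $\Pr(\|\omega\|>x)\le2p\,e^{-x^2/(2p\sigma^2)}$. Put
$$
x_0=\sigma\sqrt{2p\log(2pHT)},\qquad S_0=\|s_0\|+\max_{a,\bar a}\|(a,\bar a)\|+B+x_0 .
$$
With probability at least $1-1/T$, all $H$ noise vectors of an episode have norm at most $x_0$. Also, $\|f(z)\|\le B\sqrt{k(z,z)}$. This gives Assumption 3 in two cases.

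- If $k(z,z)\le1$, we may take $S=S_0$.
- If $k(z,z)\le1+\|z\|^2$, then $\|z_{h+1}\|\le B\|z_h\|+S_0$ on the event above. We may take $S=H\max\{1,B\}^HS_0$.

In both cases, $m$ and $\log(1+T(1+S^2)/\lambda)$ are $\tilde O(H)$.

**Unbounded rewards.** Suppose that $k(z,z)\le1$ and that $r$ is only $L_r$-Lipschitz. Fix $z^\circ\in\mathcal Z_S$ and clip $r$ to the interval $r(z^\circ)\pm2L_rS$. This changes $r(z)$ by at most $L_r(\|z\|-S)_+$, which is zero at step $0$. For $h\ge1$, integrating the noise tail gives
$$
\mathbb E(\|z_h\|-S)_+\le\mathbb E(\|\omega\|-x_0)_+\le\frac{\sigma\sqrt{2p}}{HT}.
$$
Every return therefore changes by at most $L_r\sigma\sqrt{2p}/T$.

Run RME on the clipped reward, rescaled to $[0,1]$, which has Lipschitz constant $1/(4S)$. The regret for the original reward is at most $4L_rS$ times the bound of Theorem 1, plus $2L_r\sigma\sqrt{2p}$.

**Information gain.** We need the standard estimates with their dependence on $\lambda$ made explicit.

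**Lemma 6.** *Suppose that $k=k_1+k_2$ on $\mathcal Z_S$, where both kernels are positive semidefinite and $k_1$ has rank at most $D$. If $k(z,z)\le\bar k$ and $k_2(z,z)\le\varepsilon$ there, then*
$$
2\gamma_T(\lambda)\le D\log(1+T\bar k/\lambda)+T\varepsilon/\lambda .
$$

*Proof.* Let $K_1$ and $K_2$ be the two kernel matrices. Concavity of $\log\det$ gives
$$
\log\det\big(I+(K_1+K_2)/\lambda\big)\le\log\det(I+K_1/\lambda)+\operatorname{tr}(K_2)/\lambda .
$$
The matrix $K_1$ has at most $D$ nonzero eigenvalues, each at most $T\bar k$. ∎

**Proof of Corollary 2.** Theorem 1 gives $R_T=\tilde O(H^4\sqrt{\bar\gamma T})$, so it remains to bound $\bar\gamma$.

*Finite rank.* Lemma 6 with $k_2=0$ gives $\bar\gamma=\tilde O(DH)$.

*Squared exponential.* After rescaling the inputs,
$$
k(z,z')=e^{-\|z\|^2/2}e^{-\|z'\|^2/2}\sum_{j\ge0}\frac{\langle z,z'\rangle^j}{j!}.
$$
Let $k_1$ contain the terms with $j\le n$, so that its rank is at most $(n+1)^d$. Then $k_2(z,z)$ is the probability that a Poisson variable of mean $\|z\|^2$ exceeds $n$. By the Chernoff bound, this is at most $e^{2S^2-n}$. Choosing $n=\lceil2S^2+\log(1+T/\lambda)\rceil=\tilde O(H)$ gives $\bar\gamma=\tilde O(H^{d+1})$.

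*Matérn.* We use the power function estimate (Wu & Schaback, 1993; Wendland, 2005, Chapter 11). It states that conditioning a Matérn-$\nu$ GP on its exact values on the grid of spacing $1/n$ in a unit cube leaves variance $O(n^{-2\nu})$ throughout that cube.

Cover $\mathcal Z_S$ by $O((1+S)^d)$ unit cubes. Let $k_2$ be the conditional covariance given all their grids, and let $k_1=k-k_2$. By stationarity, Lemma 6 applies with $D=O((1+S)^dn^d)$ and $\varepsilon=O(n^{-2\nu})$. Choosing $n=\lceil(T/\lambda)^{1/(2\nu+d)}\rceil$ gives
$$
\bar\gamma=\tilde O\big(H(1+T\ell^2)^{d/(2\nu+d)}\big).\qquad∎
$$

## D Proof of the Lower Bound

We combine the bump construction of Scarlett et al. (2017) with amplification by the dynamics. Maran et al. (2024, Appendix B.6) use such amplification for Lipschitz MDPs.

**Proof of Theorem 2.** *Construction.* Let $\mathcal A=[0,1]^q$, let the adversary have a single action, and let $\Pi$ consist of the constant policies. Set $s_0=0$ and $\sigma=A^{1-H}$. The reward is $r(z)=\Phi(s)$, where $\Phi$ is the standard normal distribution function.

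Fix a smooth function $\psi:\mathbb R^q\to[0,1]$ with maximum $1$ and compact support in $(0,1)^q$. The RKHS of $k_\nu$ is the Sobolev space of order $\nu+q/2$, with an equivalent norm. Scaling the Fourier transform gives a constant $c_1=c_1(\nu,q)$ such that, for all $n\ge1$, every translate of $\psi(n\,\cdot)$ has RKHS norm at most $c_1n^\nu$. Since $\nu\ge1$, we may enlarge $c_1$ so that its Lipschitz constant is also at most $c_1n^\nu$.

Put $Q=TH/\sigma^2\ge1$ and $c_2=\min\{1/2,\,5^{-\nu}/c_1\}$, and define
$$
n=\big\lceil4Q^{1/(2\nu+q)}\big\rceil,\qquad \Delta=c_2\min\Big\{1,\sqrt{Q^{q/(2\nu+q)}/(TH)}\Big\}.
$$
For $j\in\{0,\dots,n-1\}^q$, let
$$
f_j(z)=As+\vartheta_j(a),\qquad \vartheta_j(a)=\sigma\Delta\,\psi(na-j).
$$
The functions $\vartheta_j$ have disjoint supports.

We have $\sigma\Delta\le c_2Q^{-\nu/(2\nu+q)}$ and $n\le5Q^{1/(2\nu+q)}$. Each $\vartheta_j$ therefore has RKHS norm and Lipschitz constant at most $1$. This verifies Assumptions 1 and 2. Assumption 3 follows from Appendix C, because $k(z,z)\le1+\|z\|^2$.

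*The cost of missing the bump.* Under the constant action $a$, the state $s_h$ is Gaussian, and
$$
\mathbb E\,\Phi(s_h)=\Phi\left(\frac{\vartheta_j(a)\sum_{i<h}A^i}{\sqrt{1+\sigma^2\sum_{i<h}A^{2i}}}\right).
$$
This is nondecreasing in $\vartheta_j(a)$ for every $h$. At $h=H$ we have $\sigma\sum_{i<H}A^i\ge1$ and $\sigma^2\sum_{i<H}A^{2i}\le4/3$. An action outside the support of $\vartheta_j$ thus incurs regret at least $\Phi(\Delta/2)-1/2\ge\Delta/6$.

*The difficulty of finding it.* Fix an algorithm, and let $T_j$ count the episodes whose action lies in the support of $\vartheta_j$. Let $\mathbb P_j$ be the law of the interaction under $f_j$, and let $\mathbb P_\varnothing$ be its law under $f(z)=As$. Some $j$ has $\mathbb E_\varnothing T_j\le T/n^q\le T/4$. For this $j$, the chain rule gives
$$
\mathrm{KL}(\mathbb P_\varnothing\,\|\,\mathbb P_j)\le\frac T{n^q}\cdot\frac{H\Delta^2}2\le\frac{c_2^2}2\le\frac18 .
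$$
By Pinsker's inequality, $\mathbb E_jT_j\le T/4+T/4$. Hence $\mathbb E_jR_T\ge T\Delta/12$, and substituting the value of $\Delta$ proves (4).

*The calibrated model.* The choice $\mu_t(z)=As$, $\sigma_t\equiv\sigma\Delta$ and $\beta_t=1$ is calibrated for every $f_j$. It has $\Gamma_T=TH\sigma^2\Delta^2$. Thus $T\Delta=A^{H-1}\sqrt{T\Gamma_T/H}$, which proves (5). ∎

**The matching upper bound.** On this family, $\ell\le\kappa\le A^{H-1}$. Apply Lemma 6 with a grid on $[0,1]^q$, placing the rank-one kernel $ss'$ in $k_1$. This gives
$$
\bar\gamma=\tilde O\big(H\,(TA^{2H-2})^{q/(2\nu+q)}\big).
$$
Theorem 1 with $\delta=1/T$ then yields
$$
\mathbb ER_T=\tilde O\Big(H^{9/2}A^{\frac{(H-1)q}{2\nu+q}}\,T^{\frac{\nu+q}{2\nu+q}}\Big).
$$
Together with $R_T\le(H+1)T$, this matches (4) up to a factor $\tilde O(H^5)$.
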